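# Fast Mixing Is Not Enough to Estimate the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of a hierarchical model is commonly estimated by running Markov chain Monte Carlo (MCMC) and then processing the draws by importance sampling, bridge sampling or a related method. Failures are usually attributed to poor convergence of the sampler. We show that the problem remains intractable when the sampler mixes at a rate that does not depend on the dimension. We construct models with $d$ unknowns and a standard normal prior, in which the curvature of the log-likelihood and the Poincaré constant of the posterior are bounded by an absolute constant. Every estimator of their marginal likelihood needs $\exp(d^{c})$ queries, even if a query may return an exact posterior draw, or the exact log-likelihood on a ball. If the Poincaré constant may grow like $\log d$, the bound rises to $\exp(cd/\log d)$, which is close to the cost of direct Monte Carlo integration over the prior. We also obtain consequences for unbiased estimators, standard errors and Bayes factors.

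## 1 Introduction

Competing accounts of choice, memory and response time are often expressed as hierarchical models and compared through their marginal likelihoods. Each comparison requires an integral over all the parameters and random effects of a model. Posterior simulation is usually available, so most estimators of this integral begin with MCMC output.

Tran, Scharth, Gunawan, Kohn, Brown and Hawkins (2019) observe that advances in posterior simulation have left the marginal likelihood and its standard error difficult to compute. Their importance sampling squared (IS²) method uses the MCMC draws only to build a proposal. It is unbiased and simulation consistent, and it supplies its own standard error. These properties do not determine how much computation is needed. The underlying question is whether a model whose posterior is easy to sample also has a marginal likelihood that is feasible to estimate, by any method.

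This article gives a negative answer, even when the constants that govern sampling do not depend on the dimension. There are three main conclusions: a) with bounded curvature and a bounded Poincaré constant, no method of polynomial cost estimates the log marginal likelihood to within $d^{0.99}$; b) with a Poincaré constant of order $\log d$, no method improves on direct integration over the prior by more than a logarithmic factor in the exponent; and c) on some of these models, an unbiased importance sampling estimate and its reported standard error are both far below the truth. All three hold when exact posterior draws are provided.

Section 2 defines the models and reviews earlier work. Section 3 describes the construction and states the lower bounds, and Section 4 applies them to estimators in current use. Section 5 concludes. Section A1 of the Appendix collects technical results, Section A2 states the properties of the constructions, and Section A3 contains the proofs.

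## 2 Marginal Likelihood Estimation for Well-Conditioned Models

Let $x\in\mathbb R^d$ collect the parameters and random effects, with prior $N(0,I_d)$. Write $\ell(x)=\log p(y|x)$, so that the marginal likelihood and the posterior are
$$p(y)=\int e^{\ell(x)}N(x;0,I_d)\,dx,\qquad \pi(x)=e^{\ell(x)}N(x;0,I_d)/p(y).$$
A function is *$L$-smooth* if its gradient is locally $L$-Lipschitz. Let $\mathcal M_d(\kappa)$ be the class of models for which $-d\le\ell\le0$, $\ell$ is $\kappa$-smooth, and
$$\mathbb V_\pi(h)\le\kappa\,\mathbb E_\pi|\nabla h|^2\quad\text{for all bounded Lipschitz }h. \tag{1}$$

The Poincaré inequality (1) says that the Langevin diffusion has relaxation time at most $\kappa$. Started from the prior, the discretized diffusion samples any such posterior at a cost polynomial in $d$ and $\kappa$ (Chewi et al., 2022). From a warm start, the dependence on $d$ can be made subpolynomial (Guo et al., 2026).

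An *estimator* is any randomized procedure that accesses the model through adaptively chosen *queries*. A query returns either an independent exact draw from $\pi$, or the restriction of $\ell$ to a unit ball chosen by the procedure. Computation between queries is free. This covers IS², whose inner weights are computed from $p(y|x)$, as well as bridge sampling, thermodynamic integration, annealed importance sampling and sequential Monte Carlo.

Sampling and integration are equivalent for self-reducible problems (Jerrum, Valiant and Vazirani, 1986), but that equivalence requires samplers for a whole family of related distributions. Such a family is available for strongly log-concave targets, and Ge, Lee and Lu (2020) give polynomial upper and lower bounds in that case. Guo, Tao and Chen (2025) remove log-concavity, with a cost that depends on the Wasserstein action of an annealing path. Chatterjee and Diaconis (2018) determine the sample size needed for a given importance proposal, and show that the empirical variance can be misleading.

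Exponential lower bounds for multimodal targets typically hide a mode, which also makes sampling hard (Ge, Lee and Risteski, 2018). The closest precedent for our results is discrete: random walks cannot quickly estimate the number of vertices of an expander graph (Ben-Hamou, Oliveira and Peres, 2018). Replacing the edges of a graph by long corridors in $\mathbb R^d$, however, makes the relaxation time grow with $d$. To our knowledge, no superpolynomial lower bound was known when both the curvature and the Poincaré constant are bounded.

## 3 Lower Bounds on the Cost of Estimating the Marginal Likelihood

Our posteriors concentrate near a randomly embedded flat torus of dimension $m$, and $p(y)$ is asymptotically proportional to its volume. The period lattice has no short vectors, so a local exploration does not reveal it. The dual lattice has no short vectors either, so diffusion on the torus has a constant spectral gap. Two tori whose volumes differ by a factor $2^{m/2}$ can then be distinguished only by finding a hidden period. This step uses the collision argument of Simon (1997).

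A direct random embedding must keep $\exp(\Theta(m\log m))$ regions of the torus apart, and our use of it loses a factor $\log m$ in (1). The poor embeddability of such tori in Hilbert space was established by Khot and Naor (2006). To remove the loss, we store most of the position in known coordinates and use random coordinates only to separate at most $2^m$ sheets.

The known coordinates are angles on long circles, which would ordinarily mix slowly. We measure each angle relative to the leading eigenvectors of auxiliary matrices. Eigenvectors are defined only up to phase, so only certain integer combinations of the angles are functions of the state, as in lattice gauge theory. We arrange for these combinations to be exactly the characters of the torus, all of which mix at a constant rate or faster.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. For each $\varepsilon\in(0,1)$ and all large $d$, there are a number $a$ and two distributions $P_0,P_1$ on $\mathcal M_d(\kappa)$ such that*

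*(i) $\log p(y)\ge a+d^{1-\varepsilon}$ almost surely under $P_0$, and $\log p(y)\le a-d^{1-\varepsilon}$ almost surely under $P_1$;*

*(ii) uniformly over estimators that make at most $\exp(d^{\varepsilon/35})$ queries, the laws of the output under $P_0$ and $P_1$ are at total variation distance $o(1)$.*

*In particular, each such estimator of $\log p(y)$ errs by at least $d^{1-\varepsilon}$, with probability at least $1/2-o(1)$, on some model in $\mathcal M_d(\kappa)$.*

The models in Theorem 1 are random effects models with about $d^{1-\varepsilon}$ subjects. Each subject has one binary response and at most $d^\varepsilon$ standard normal random effects.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the conclusions of Theorem 1 hold on $\mathcal M_d(C\log d)$, with $d^{1-\varepsilon}$ replaced by $cd/\log d$ and $\exp(d^{\varepsilon/35})$ replaced by $\exp(cd/\log d)$.*

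For comparison, averaging the likelihood over $100e^d$ prior draws gives relative variance at most $1/100$ for every model in these classes.

## 4 Applying the Bounds to Estimators

In this section $\kappa$ and $\varepsilon$ are as in Theorem 1, and procedures make at most $\exp(d^{\varepsilon/35})$ queries.

### 4.1 Unbiased estimators and their standard errors

The IS² estimator is an average $\hat p$ of nonnegative weights $\widetilde w_1,\dots,\widetilde w_M$. Its reported standard error is $\widehat{\rm se}=M^{-1}\{\sum_i(\widetilde w_i-\hat p)^2\}^{1/2}$.

**Corollary 1.** *If an estimator of this form is unbiased on $\mathcal M_d(\kappa)$, then on some model in this class*
$$\widehat{\rm se}\le\hat p\le\exp(-d^{1-\varepsilon})\,p(y)$$
*with probability $1-o(1)$.*

This holds however the proposal is fitted. It is compatible with Theorem 1 of Tran et al. (2019), which lets $M\to\infty$ for a fixed model.

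### 4.2 Intervals and Bayes factors

**Corollary 2.** *(i) An interval for $\log p(y)$ with coverage at least $0.95$ throughout $\mathcal M_d(\kappa)$ has length at least $2d^{1-\varepsilon}$, with probability at least $0.9-o(1)$, on some model in this class.*

*(ii) There is a fixed reference model with the following property. Every procedure that compares models in $\mathcal M_d(\kappa)$ with it selects the wrong model with probability at least $1/2-o(1)$, in some comparison whose log Bayes factor has absolute value at least $d^{1-\varepsilon}$.*

## 5 General Discussion and Future Work

Tran et al. (2019) show that convergence of MCMC is unnecessary for a consistent estimate of the marginal likelihood. Theorems 1 and 2 show that convergence is also insufficient for an efficient one. The sampler misses no mode in our examples, so a diagnostic for poor mixing has nothing to detect. Any general guarantee must use more about the model than its curvature and its spectral gap.

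The results are asymptotic and concern the worst case, and the constant $\kappa$ is very large. They do not suggest that published estimates for particular cognitive models are wrong. We have not optimized the exponent $1/35$. We leave open whether a bound of nearly exponential order holds for constant $\kappa$, and how small $\kappa$ can be.

# Appendix

Throughout, $m$ is a large even integer. The letters $c,C$ denote positive constants that do not depend on $m$ and may change from line to line.

## A1 Some Technical Results

### A1.1 Spectral estimates

Let $X$ be a Euclidean space or its product with a flat torus. For a potential $V$, let $\pi_V\propto e^{-V}$, and let ${\rm gap}(V)$ be the reciprocal of its Poincaré constant. We use the following standard facts.

- The gap of a product is the smallest gap of its factors, and an $L$-Lipschitz map divides the gap by at most $L^2$.
- If $V-\alpha|x|^2/2$ is convex, possibly with infinite values, we call $\pi_V$ $\alpha$-strongly log-concave. Then ${\rm gap}(V)\ge\alpha$ and ${\rm Ent}(h^2)\le(2/\alpha)\mathbb E|\nabla h|^2$.
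- Haar measure on $SU(N)$, with the Frobenius metric, has gap at least $cN$.
- Given a 1-Lipschitz function $f$ on a Euclidean space, there is a $[0,1]$-valued *cutoff* that equals 1 on $\{f\le s\}$ and 0 on $\{f\ge s+t\}$, is $C/t$-Lipschitz, and is $C/t^2$-smooth.

See Bakry, Gentil and Ledoux (2014) for the first two facts and the curvature criterion that gives the third. The last follows from Lasry and Lions (1986). We also use Dudley's entropy bound, Gaussian concentration and Bernstein's inequality (Vershynin, 2018).

For an open set $U$, let $D_V(U)$ be the supremum of the numbers $g$ such that
$$g\int h^2e^{-V}\le\int|\nabla h|^2e^{-V}$$
for all bounded Lipschitz $h$ vanishing outside $U$. Define $D'_V(U)$ in the same way, except that the inequality need only hold on the kernel of some linear functional. Both quantities depend only on $V|_U$. By Fubini's theorem, $D_V(U)$ can be bounded below on *slices*, with some coordinates held fixed.

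**Lemma A1.**

*(i) $D_V(U)\ge{\rm gap}(V)\,\pi_V(U^c)$. Also $D'_V(U)\ge{\rm gap}(V)$, with equality for $U=X$.*

*(ii) If $\pi_V$ is 1-strongly log-concave, then $D_V(U)\ge\frac12\log(1/\pi_V(U))$.*

*(iii) If $F$ is bounded and Lipschitz, then $D_{V+F}(U)^{1/2}\ge D_V(U)^{1/2}-\frac12\sup|\nabla F|$.*

*(iv) If $\nabla V$ is Lipschitz, then $D_V(U)\ge\operatorname{ess\,inf}_U(\frac14|\nabla V|^2-\frac12\Delta V)$.*

*(v) Suppose that each point of $U$ is the centre of a ball of radius $t$ contained in one of the open sets $U_0,\dots,U_j$. Then*
$$D'_V(U)\ge\min\{D'_V(U\cap U_0),D_V(U\cap U_1),\dots,D_V(U\cap U_j)\}-(j+1)/t^2,$$
*and the same holds without the primes.*

*(vi) Suppose that ${\rm gap}(V)\ge g$, where $g\le1$, and that $e^{-V}=f^*$ on $U$. Suppose that the law $\pi^*\propto f^*$ gives probability at least $1-\epsilon$ to the points at distance at least 1 from $U^c$, where $\epsilon\le g/4$. Then $\pi_V$ and $\pi^*$ are within $C\epsilon/g$ in total variation, and $\int e^{-V}=(1+O(\epsilon/g))\int f^*$. Here $f^*$ may be defined on a covering space to which $U$ lifts.*

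Part (v) is the IMS localization formula of mathematical physics.

The next lemma inserts a desired density into a background density. Smoothing the join could create a trap for the diffusion, and one extra coordinate $w$ prevents this. Fix $\eta=10^{-3}$. For $r>0$, let $\psi$ be the odd function whose derivative is 1 on $[0,r/2]$, decreases linearly to 0 on $[r/2,r]$, and vanishes beyond $r$. Put
$$b_r=\frac{\eta^2r^2}4,\qquad\varphi(t)=t_++\frac{(b_r-|t|)_+^2}{4b_r},\qquad v_r(w)=\frac{w^2}2-\eta r\psi(w).$$

**Lemma A2.** *For each $L$ there is a constant $C_L$ with the following property. Let $\sigma$ be $L$-smooth on an open set $\Omega\subset X$, with $\sigma\le Lr^2$, $|\nabla\sigma|\le Lr$, and $\{\sigma\ge-3\eta r^2\}$ compact. Suppose that for some $g\in[C_Lr^{-2},1]$,*
$$\text{(a)}\ \ D_{V_0}(X\setminus\{\sigma\ge3\eta r^2\})\ge g,\qquad\text{(b)}\ \ D'_{V_0-\sigma}(\Omega)\ge g.$$
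*Let $P=\varphi(\sigma+\eta r\psi(w))$ on $\Omega\times\mathbb R$, and $P=0$ elsewhere. Then $P$ is $C_L$-smooth, $0\le P\le C_Lr^2$, and $V=V_0+w^2/2-P$ has gap at least $g/C_L$. Where $\sigma\ge\eta r^2$, we have $V=V_0-\sigma+v_r(w)$.*

### A1.2 The lattice and the random field

**Lemma A3.** *There is a lattice $\Lambda\subset\mathbb R^m$ with the following properties.*

*(i) Its nonzero vectors have length at least $20m$, those of its dual $\Lambda^*$ have length at least $c$, and $\mathbb T=\mathbb R^m/\Lambda$ has diameter at most $Cm$.*

*(ii) $\Lambda=\Gamma\mathbb Z^E$ for an $m\times E$ matrix $\Gamma$, where $E\le Cm^3$ and $c\rho^2I\preceq\Gamma\Gamma^\top\preceq C\rho^2I$ with $\rho=m^5$.*

*(iii) The kernel of $\Gamma$ is spanned by the rows of a $\{0,\pm1\}$ matrix $T$ with at most three nonzero entries in each row and each column.*

Let $\mathbb T_0=\mathbb R^m/2\Lambda$. For a subgroup $H$ of $\Lambda/2\Lambda\cong\mathbb F_2^m$, write $\mathbb T_H=\mathbb T_0/H=\mathbb R^m/\Lambda_H$. In *case 0* we take $H=\{0\}$. In *case 1*, $H$ is uniformly random of dimension $m/2$. The two volumes differ by a factor $2^{m/2}$. Since $\Lambda_H^*\subset\Lambda^*/2$, the uniform law on $\mathbb T_H$ has gap at least $c$. The points of $\mathbb T_H$ above $\theta\in\mathbb T$ are called its *sheets*.

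Let $k(u)\propto(1-|u|^2/m^2)_+^m$ with $\|k\|_2=1$, and let $K=k*k$. For $\mathbb R^n$-valued white noise $\mathcal W$ on $\mathbb T_H$, define
$$\Psi_0=n^{-1/2}\,k*\mathcal W,\qquad n=\lceil C_0m\log m\rceil,\qquad\omega(a)=\sqrt{m+|a|^2}-\sqrt m.$$

**Lemma A4.** *(i) We have $K(0)=1$, $K(u)\le1-c\min(1,|u|^2/m)$, and $K(u)=0$ for $|u|\ge2m$. Given $\delta_0>0$, if $C_0$ is large then with probability at least $1-e^{-m}$, for all $u,v\in\mathbb T_H$, unit vectors $e$ and $j\le3$,*
$$|\partial_e^j\Psi_0(u)|\le Cm^{-j/2},\quad|\partial_e\Psi_0(u)|\ge cm^{-1/2},\quad|\langle\Psi_0(u),\Psi_0(v)\rangle-K(u-v)|\le\delta_0.\tag{A1}$$
*Here $u-v$ is a shortest representative, and $c,C$ do not depend on $\delta_0$.*

*(ii) Let $Z(a,e)$ be a centred Gaussian process indexed by $a\in\mathbb R^m$ and unit vectors $e\in\mathbb R^m$. Suppose that its variance is at most $C_1$ and that it is $C_1$-Lipschitz in $L^2$ as a function of $(a/\sqrt m,e)$. Then $\sup\{|Z(a,e)|-\omega(a)/4\}\le C\sqrt m$ with probability at least $1-e^{-10m}$, where $C$ depends only on $C_1$.*

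An *exploration* adaptively chooses *centres* in $\mathbb T_0$, starting with 0, and reads the lifted noise on the ball of radius $2m$ about each centre. It is not told $H$. A *collision* is a pair of centres $u,u'$ with ${\rm dist}(u,u'+\lambda)\le8m$ for some $\lambda\in H\setminus\{0\}$. Let $\Psi^{\rm seen}$ be the field on $\mathbb T_0$ obtained by using only the noise in the balls already read.

**Lemma A5.** *If an exploration uses at most $2n2^{m/5}$ centres, its runs in the two cases can be coupled to be identical and free of collisions with probability $1-o(1)$.*

*Before a collision, $\Psi_0$ is the sum of a seen part and an unseen part. On each ball of radius $m$ in $\mathbb T_H$, the seen part equals $\Psi^{\rm seen}$ on one lift of the ball, and $\Psi^{\rm seen}$ vanishes on the other lifts. Given the past, the unseen part is generated by white noise on the unread region.*

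### A1.3 A distribution with a well-defined leading eigenvector

Give the Hermitian $N\times N$ matrices the Frobenius norm $|\cdot|$, and write $\|\cdot\|$ for the operator norm. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $B$, and let $\mu=\max_{j\ge2}|\lambda_j|$. Fix $\delta=1/100$, let $R=A\sqrt N$ for a large constant $A$, and put
$$\varrho(B)=\sqrt{(\lambda_1-R)^2+\mu^2},\qquad q(B)=(\lambda_1-2R)_+^2+\sum_{j\ge2}(|\lambda_j|-\delta R)_+^2,$$
$$V_1(B)=|B|^2/2-R\lambda_1+R^2/8+10^5q(B).$$
The function $\varrho$ is 1-Lipschitz by the Hoffman–Wielandt inequality.

**Lemma A6.** *Let $N$ be large and $t=R/1000$.*

*(i) $\pi_{V_1}$ is the law of $UYU^*$, where $U$ is Haar on $SU(N)$ and $Y={\rm diag}(\lambda_1,B')$ is independent of $U$ and 1-strongly log-concave. The law of $B'$ is unitarily invariant. Moreover $\mathbb E\|Y\|^2\le CR^2$ and $\mathbb P(\varrho>t)\le e^{-cR^2}$, with $c$ independent of $A$.*

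*(ii) There is a $C$-smooth function $P$, with $0\le P\le CR^2$, such that*
$$V_2(B,w)=|B|^2/2-RB_{11}/2+w^2/2-P(B,w)$$
*equals $V_1(B)+v_R(w)$ on $\{\varrho<10t\}$, and $D_{V_2}(\{\varrho>6t\})\ge c$.*

## A2 The Three Constructions

A *hard pair* consists of two random models and a number $a$, with two properties:

- The log marginal likelihood is at least $a+m/8$ in case 0 and at most $a-m/8$ in case 1.
- Uniformly over estimators making at most $2^{m/5}$ queries, the two output laws are within $o(1)$ in total variation.

**Proposition A1.** *There is a hard pair on $\mathbb T\times\mathbb R^{n+1}$, with a uniform prior on the first factor and a standard normal prior on the second. Its log-likelihoods $G$ are $C$-smooth, $0\le G\le Cm$, and its posteriors have gap at least $c$. Queries may return $G$ on balls of radius $\sqrt m$.*

**Proposition A2.** *There is a hard pair in $\mathcal M_{d_0}(C)$ with $d_0\le Cm^{33}$.*

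**Proposition A3.** *There is a hard pair in $\mathcal M_{d_0}(C\log m)$ with $d_0\le Cm\log m$.*

## A3 Proofs

### Proofs of Theorems 1 and 2 and the corollaries

For Theorem 1, let $m$ be the largest even integer not exceeding $d^{\varepsilon/34}$, so that $d_0\le d^\varepsilon$ in Proposition A2. Give $S=\lfloor d^{1-\varepsilon}\rfloor$ subjects separate random effects and the same log-likelihood, drawn from the hard pair. Add standard normal coordinates to reach dimension $d$.

Smoothness and (1) are preserved under products. The log marginal likelihood is multiplied by $S$, and $Sm/8\ge d^{1-\varepsilon}$. Each query can be answered with $S$ queries to the original model, and $S\exp(d^{\varepsilon/35})\le2^{m/5}$. This proves Theorem 1. Theorem 2 follows in the same way from Proposition A3, with $S=1$ and $m$ of order $d/\log d$.

For Corollary 1, nonnegativity of the weights gives $\widehat{\rm se}\le\hat p$. By Markov's inequality, $\hat p\le e^a$ with probability $1-o(1)$ under $P_1$. The same therefore holds under $P_0$.

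For Corollary 2(i), under $P_0$ the interval contains a point at or above $a+d^{1-\varepsilon}$ with probability at least $0.95$. It contains a point at or below $a-d^{1-\varepsilon}$ with probability at least $0.95-o(1)$, because it does so under $P_1$. For (ii), take the reference model with constant likelihood $e^a$. ∎

### Proof of Lemma A1

(i) If $h$ vanishes outside $U$, then $(\mathbb Eh)^2\le\pi_V(U)\mathbb Eh^2$, which gives the first claim. The second uses the functional $h\mapsto\mathbb Eh$. For $U=X$, a functional that yields a positive bound cannot vanish on constants. Every $h$ then has a translate $h-a$ in its kernel, and $\mathbb V(h)\le\mathbb E(h-a)^2$.

(ii) Jensen's inequality gives ${\rm Ent}(h^2)\ge\mathbb Eh^2\log(1/\pi_V(U))$.

(iii) Apply the definition to $he^{-F/2}$ and use the triangle inequality.

(iv) Expand $\int|\nabla h-h\nabla V/2|^2e^{-V}\ge0$ and integrate by parts.

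(v) Put $f_i=\min(1,{\rm dist}(\cdot,U_i^c)/t)$ and $\chi_i=f_i/\max(1,|f|)$, where $f=(f_0,\dots,f_j)$. On $U$ we have $\sum\chi_i^2=1$ and $\sum|\nabla\chi_i|^2\le(j+1)/t^2$. Now use the identity $\sum|\nabla(\chi_ih)|^2=|\nabla h|^2+h^2\sum|\nabla\chi_i|^2$.

(vi) The test function $\min(1,{\rm dist}(\cdot,U^c))$ gives $D_V(U)\le2\epsilon$. By (i), $\pi_V(U^c)\le2\epsilon/g$. The two laws agree conditionally on $U$, and both claims follow. ∎

### Proof of Lemma A2

Constants in this proof depend only on $L$. Put $t=\sigma+\eta r\psi(w)$, with $t=-\infty$ outside $\Omega$. Since $\eta r|\psi|+b_r\le\eta r^2$, we have $P=0$ where $\sigma\le-\eta r^2$ and $P=t$ where $\sigma\ge\eta r^2$. Smoothness follows from $0\le\varphi'\le1$, $0\le\varphi''\le2/(\eta r)^2$ and $|\nabla t|\le Cr$.

Consider the set $\{|t|<b_r\}$. If $|w|<r/2$, then $\partial_w^2V=-1$ there. Otherwise $|\partial_wV|\ge r/3$ and $\partial_w^2V\le2$. Lemma A1(iv), applied in the variable $w$, gives $D_V(\{|t|<b_r\})\ge1/2$.

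Let $f=e^{-V}$, $f_0=e^{-V_0-w^2/2}$ and $f_1=f_0e^t$, so that $f\ge\max(f_0,f_1)$. The function $\chi=\min(1,(b_r-|t|)_+/r)$ is $C$-Lipschitz. Where $\chi<1$ we have $\varphi(t)-t_+\le\eta^{-2}$, and hence $f\le C\max(f_0,f_1)$. Applying the bound of the previous paragraph to $\chi h$ yields
$$\int h^2f\le C\int|\nabla h|^2f+C\int_{t\le0}h^2f_0+C\int_{t>0}h^2f_1.\tag{A2}$$

Choose piecewise linear functions $\chi_0,\chi_1$ of $\sigma$. Let $\chi_0$ decrease from 1 to 0 on $[\eta r^2,2\eta r^2]$, and let $\chi_1$ increase from 0 to 1 on $[-2\eta r^2,-\eta r^2]$. They are $C/r$-Lipschitz on $X$, and they equal 1 on the respective domains of integration in (A2).

Apply (a) to $\chi_0h$ at fixed $w$. Split $\chi_1h$ into its average over $w$ under $\pi_{v_r}$ and a remainder. Apply (b) to the average, and apply ${\rm gap}(v_r)\ge1/2$ to the remainder. Subject to one linear constraint on $h$, we obtain
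$$\int(\chi_ih)^2f_i\le\frac Cg\int|\nabla h|^2f+\frac C{gr^2}\int h^2f,\qquad i=0,1.$$
For large $C_L$ the last term is absorbed by the left side of (A2). Lemma A1(i) completes the proof. ∎

### Proof of Lemma A3

We use the usual averaging argument for lattices built from linear codes. Take a prime $p\in[m,2m]$ and a uniformly random $m\times m/2$ matrix $F$ with entries in $\{0,\dots,p-1\}$. Let $\Lambda_0=F\mathbb Z^{m/2}+p\mathbb Z^m$, so that
$$p\Lambda_0^*=\{x\in\mathbb Z^m:F^\top x\equiv0\bmod p\}.$$
A fixed $x\not\equiv0\bmod p$ lies in each of $\Lambda_0$ and $p\Lambda_0^*$ with probability at most $p^{-m/2}$. By comparison of volumes, at most $(m/100)^{m/2}$ integer vectors have length at most $m/100$. Hence, for some $F$, neither lattice contains a nonzero vector this short.

Put $\Lambda=2000\Lambda_0$. The covering radius of an $m$-dimensional lattice, multiplied by the length of its shortest nonzero dual vector, is at most $m/2$ (Banaszczyk, 1993). This proves (i).

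Start with the generators $f_i=2000p\,e_i$ and $g_j=2000Fe_j$. The relations $pg_j-\sum_iF_{ij}f_i=0$ span all real relations among them. Each is a sum of at most $4m^2$ signed generators. Make three changes.

1. Add the partial sums as generators. This replaces each relation by relations with at most three terms and coefficients $\pm1$.
2. Add two copies of $2^lf_i$ for $0\le l\le\lceil4\log_2m\rceil$. Relate the two copies by an equality. Express the first as the sum of the two copies at the previous level, or as $f_i$ when $l=0$.
3. Replace each generator by one copy for each relation in which it occurs, and link the copies by a path of equalities.

Each new generator comes with a relation defining it, so the relations still span the kernel. This gives (iii) and $E\le Cm^3$.

The generators arising from step 2 contribute between $cm^{10}I$ and $Cm^{10}I$ to $\Gamma\Gamma^\top$. All the others have length at most $Cm^{7/2}$, and so contribute at most $Cm^{10}I$. This proves (ii). ∎

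### Proof of Lemma A4

(i) Before normalization, $\partial_1^jk$ is a sum of terms bounded by
$$Cm^{-i}|u_1|^{2i-j}(1-|u|^2/m^2)_+^{m-i},\qquad j/2\le i\le j.$$
Under any radial law on the ball of radius $m$, the moments of $u_1/\sqrt m$ are bounded. Lowering the exponent $m$ by $i\le4$ changes the $L^2$ norm by a bounded ratio of beta integrals. Hence $\|\partial_e^jk\|_2\le Cm^{-j/2}$ for $j\le4$.

Integration by parts gives $1\le2\|u_1k\|_2\|\partial_1k\|_2$, so $\|\partial_ek\|_2^2\ge1/(4m)$. The bound on $K$ follows near 0 from Taylor's theorem. It extends to all $u$ because $K$ is radial and log-concave.

For unit vectors $x$, the Gaussian process $\sqrt n\,m^{j/2}\langle x,\partial_e^j\Psi_0(u)\rangle$ is bounded and Lipschitz in $L^2$ as a function of $(x,e,u/\sqrt m)$. Its entropy integral is at most $C\sqrt{n+m\log m}$. Gaussian concentration gives the first bound in (A1).

By Bernstein's inequality, the other two bounds hold with slack at a fixed $(u,v,e)$, except with probability $e^{-c(\delta_0)n}$. Take a union bound over a net of $e^{Cm\log m}$ points, and extend from the net using the first bound.

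(ii) The shell $j\le|a|/\sqrt m<j+1$ is covered by $(2j+3)^m$ balls of radius $\sqrt m$, and $\omega\ge(j-1)\sqrt m$ on it. On each ball, $\sup|Z|$ has mean at most $C\sqrt m$. The probability of exceeding $A\sqrt m$ is therefore at most $\sum_j(2j+3)^m\exp\{-c(A+j)^2m\}$ for large $A$. This is at most $e^{-10m}$ when $A$ is a large constant. ∎

### Proof of Lemma A5

Run the exploration in case 0, and independently draw $H$ as in case 1. For each pair of centres, at most one $\lambda\in\Lambda/2\Lambda$ satisfies the distance condition, because $16m<20m$. A nonzero $\lambda$ belongs to $H$ with probability at most $2^{-m/2}$. A collision therefore has probability at most $4n^22^{-m/10}$.

Fix $H$, and stop just before reading a ball whose centre would create a collision. Until then, the union of the balls embeds in $\mathbb T_H$. Each newly read region thus carries fresh white noise in either case, and the stopped runs have the same law.

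Finally, suppose that $\Psi^{\rm seen}$ is nonzero on two lifts of a ball of radius $m$. The centre of each lift is then within $4m$ of a centre of the exploration, which gives a collision. ∎

### Proof of Lemma A6

(i) By the Weyl integration formula, $Y$ has density proportional to
$$\exp\{-(\lambda_1-R)^2/2-|B'|^2/2-10^5q\}\,\det(\lambda_1I-B')^2\,\mathbf 1\{\lambda_1I\succ B'\}.$$
The function $q$ is convex in $(\lambda_1,B')$, and $\log\det$ is concave. This proves strong log-concavity.

Let $B_0$ be a standard Gaussian Hermitian matrix, so that $\mathbb E\|B_0\|\le C\sqrt N$. If $\|B_0\|\le\delta R$, eigenvalue interlacing gives $q(B_0+se_1e_1^*)=0$ for $0\le s\le R$. Using $\lambda_1(B)\ge B_{11}$ and shifting the mean, we obtain
$$\mathbb E\,e^{R\lambda_1(B_0)-10^5q(B_0)}\ge\tfrac12e^{R^2/2}.$$

The function $g=(\lambda_1^2+\mu^2)^{1/2}$ is 1-Lipschitz, with Gaussian mean at most $C\sqrt N$. With $\epsilon=10^{-6}/8$, Gaussian concentration gives $\mathbb Ee^{(1-\epsilon)g(B_0)^2/2}\le e^{CN}$. On $\{\varrho>t\}$,
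$$R\lambda_1-\tfrac12(1-\epsilon)g^2\le\tfrac12R^2-\tfrac12\varrho^2+\epsilon(R^2+\varrho^2)\le\tfrac12R^2-\tfrac14t^2.$$
Thus $\pi_{V_1}(\varrho>t)\le2e^{CN-t^2/4}\le e^{-t^2/8}$ for large $A$. The variable $\|Y\|$ has median at most $2R$ and variance at most 1, which gives the moment bound.

(ii) We apply Lemma A2 with $r=R$ and
$$V_0=|B|^2/2-RB_{11}/2,\qquad\sigma=V_0-V_1,\qquad\Omega=\{q<\delta^2R^2,\ \lambda_1>R/20\}.$$
On $\Omega$ we have $\mu<R/50$ and $\lambda_1<2.01R$. The top eigenvalue is separated from the others by $cR$. By the resolvent formula, the $j$th derivative of its projector is $O(R^{-j})$.

The function $q$ is the squared distance to the convex set $\{\|B\|\le\delta R\}$, plus $(\lambda_1-2R)_+^2-(\lambda_1-\delta R)^2$. The required bounds on $\sigma$ follow. Using $B_{11}\ge-\mu$, we find $\sigma\le-0.06R^2$ on $\partial\Omega$, which gives compactness.

Under $\pi_{V_0}$ we have $B=B_0+(R/2)e_1e_1^*$. If $\|B_0\|\le\delta R$, then $\sigma\ge R\lambda_1/2-R^2/8\ge R^2/10$. Lemma A1(ii) gives (a).

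For (b), condition on $U$. The conditional variance of $h(UYU^*)$ is at most $\mathbb E(|\nabla h|^2\mid U)$. By Cauchy–Schwarz, the conditional mean has squared $U$-gradient at most $4\,\mathbb E\|Y\|^2\,\mathbb E(|\nabla h|^2\mid U)$. The gap on $SU(N)$ now gives ${\rm gap}(V_1)\ge c$.

Lemma A2 produces $V_2$ with gap at least $c$. On $\{\varrho<10t\}$ we have $\sigma\ge R^2/3$, so $V_2=V_1+v_R$ there. Lemma A1(vi) gives $\pi_{V_2}(\varrho<6t)\ge1/2$, and Lemma A1(i) gives the last claim. ∎

### Proof of Proposition A1

Take $\delta=1/100$, $\delta_0=\delta/8$ and $r=A_0\sqrt m$, where $A_0$ is a large constant. The random models are conditioned on (A1), which changes probabilities by $o(1)$.

**Step 1: construction.** Let $\beta$ be a smooth $[0,1]$-valued function of the distance to 0 in $\mathbb T_H$. Let it vanish up to distance $m$, equal 1 beyond $2m$, and have $j$th derivative $O(m^{-j})$. Put $\Psi=\beta\Psi_0$. On $\mathbb T$ define
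$$\tau(\theta)=\log\sum_{\lambda\in\Lambda}\exp\{-10(1+|\theta+\lambda|^2)^{1/2}\}+{\rm const},\qquad\min\tau=0.$$
This function is 10-Lipschitz and 110-smooth, so $\tau\le Cm$. The background potential is $V_0(\theta,x)=|x|^2/2-\tau(\theta)$ on $\mathbb T\times\mathbb R^n$. It draws the state towards the region where one sheet has $\Psi=0$.

We next define a penalty that separates the sheets and controls derivatives. Choose $c_1$ so that $c_1m^{j/2}|\partial_e^j\Psi|\le\delta/16$ for $j\le2$. For $v\in\mathbb R^m$, let $\nu_0(v,x)$ be the supremum of
$$|\langle x,\Psi(v+\lambda)\rangle|\quad(\lambda\in\Lambda\setminus\Lambda_H)\qquad\text{and}\qquad c_1m^{j/2}|\langle x,\partial_e^j\Psi(v)\rangle|\quad(0\le j\le2,\ |e|=1).$$
With $z=(u,x)$, put
$$\nu(z)=\max\Big\{|x|-2\sqrt n,\ \sup_v[\nu_0(v,x)-\omega(v-u)]\Big\},\qquad\tilde\nu(z)=\min_{z'}\Big\{\nu(z')+\frac{|z-z'|^2}{\sqrt m}\Big\}.$$
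Both functions are $\Lambda_H$-periodic. The function $\nu$ is 3-Lipschitz, and $\nu+|u|^2/(2\sqrt m)$ is jointly convex. Its Moreau envelope $\tilde\nu$ is therefore 3-Lipschitz, $2/\sqrt m$-smooth and convex in $x$. The minimizer lies within $2\sqrt m$ of $z$, and $\nu-3\sqrt m\le\tilde\nu\le\nu$.

For a large constant $C_2$, define on $\mathbb T_H\times\mathbb R^n$
$$\sigma=r\langle x,\Psi(u)\rangle-\tfrac12r^2|\Psi(u)|^2+\tfrac14r^2-\tau(u)-C_2(\tilde\nu-\delta r)_+^2,$$
and let $\Omega=\{\tilde\nu<2\delta r,\ \sigma>-4\eta r^2\}$.

On $\Omega$ we have $\nu\le3\delta r$, and hence $|\langle x,\partial_e^j\Psi(u)\rangle|\le Crm^{-j/2}$ for $j\le2$. Together with (A1), this gives the bounds on $\sigma$ required by Lemma A2. For large $C_2$ we have $\sigma<-4\eta r^2$ on $\{\tilde\nu=2\delta r\}$, which gives compactness.

If $(u,x)\in\Omega$ and $\beta(u)=1$, then
$$\langle x,\Psi(u)\rangle\ge r/5.\tag{A3}$$
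In that case $\nu\ge r/5$ on every other sheet above the same point, so none of them is in $\Omega$. At most one sheet has $\beta<1$. Hence $\Omega$ projects injectively into $\mathbb T\times\mathbb R^n$, and we identify it with its image. Let $P$ be given by Lemma A2, and set $G=\tau+P$.

**Step 2: the gap.** For every $u$ and standard normal $\xi$,
$$\mathbb P\{\nu(u,r\Psi(u)+\xi)>\delta r/2\}\le e^{-2m}.\tag{A4}$$
Indeed, $|r\Psi(u)+\xi|\le2\sqrt n$ except with probability $e^{-cn}$. On this event the terms with $|v-u|>m$ are negative. In every remaining term, $r\Psi(u)$ contributes at most $\delta r/8$, by (A1) and the choice of $c_1$. Lemma A4(ii) bounds the contribution of $\xi$ in each of at most $2^m+3$ families of terms. This proves (A4) for large $A_0$.

For condition (a), use Lemma A1(v) with the sets $\{|\theta|<m\}$ and $\{|\theta|>m/2\}$, where $|\theta|$ is the distance to 0.

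- On the first set, one sheet has $\Psi=0$. On that sheet $\sigma=r^2/4-\tau\ge3\eta r^2$ whenever $\nu\le\delta r$. Lemma A1(ii) and (A4) give a constant bound at fixed $\theta$.
- On the second set, fix $x$ and unfold the sum defining $\tau$. This gives the potential $10(1+|v|^2)^{1/2}$ on $\mathbb R^m$, with test functions vanishing for $|v|\le m/2$. Lemma A1(iv) gives a bound of at least 1.

For condition (b), note that
$$V_0-\sigma=\tfrac12|x-r\Psi(u)|^2-\tfrac14r^2+C_2(\tilde\nu-\delta r)_+^2.$$
Use Lemma A1(v) on $\mathbb T_H\times\mathbb R^n$, with the sets $\{\nu<\delta r\}$ and $\{\nu>\delta r/2\}$.

- On the first set the penalty vanishes. The potential is then that of $(u,r\Psi(u)+\xi)$ with $u$ uniform. This law is a $C$-Lipschitz image of a product with gap at least $c$.
- On the second set, fix $u$. The law of $x$ is 1-strongly log-concave, and the penalty can only decrease the probability in (A4). Lemma A1(ii) applies.

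Lemma A2 now gives the stated range, smoothness and gap.

**Step 3: the marginal likelihood.** The point $(u,r\Psi(u)+\xi)$ satisfies $\nu\le\delta r/2$ and $\sigma\ge r^2/10$, except with probability at most $e^{-m}$. Apply Lemma A1(vi) to $\{\nu<\delta r,\ \sigma>\eta r^2\}\times\mathbb R$. The posterior is within $Ce^{-m}$ of the law of
$$(u\bmod\Lambda,\ r\Psi(u)+\xi,\ w),\qquad u\text{ uniform},\quad w\sim\pi_{v_r}.\tag{A5}$$
The marginal likelihood is $(1+o(1))\,{\rm vol}(\mathbb T_H)$ times a factor depending only on $m$. Since $\frac12\log2>\frac14$, the two cases are separated as required.

**Step 4: answering queries by an exploration.** To answer a request for a posterior draw, choose a uniform centre in $\mathbb T_0$ and return (A5). In the absence of a collision, $\beta$ can be evaluated near every centre without knowing $H$, because 0 is itself a centre.

Consider a request for $G$ near $(\theta,x,w)$. If $|x|>3\sqrt n$, the answer is $\tau$. Otherwise, select each $u\in\mathbb T_0$ above $\theta$ that is within $3m$ of 0 or satisfies
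$$\sup_{|a|\le m}\{|\langle x,\Psi^{\rm seen}(u+a)\rangle|-\omega(a)/2\}\ge\delta r/4.$$
Make the selected points centres. Compute $G$ using only the selected sheets, and only the terms of $\nu$ located within distance $m$ of them. Stop if more than $n+1$ points are selected.

We first show that the answer is correct. By Lemmas A4(ii) and A5, except with conditional probability $e^{-9m}$, every sheet $u$ above $\theta$ satisfies
$$|\langle x,\Psi^{\rm unseen}(u+a)\rangle|\le\delta r/8+\omega(a)/4\qquad\text{for }|a|\le m.\tag{A6}$$
A sheet of $\mathbb T_H$ with no selected lift then has $\beta=1$ nearby, and
$$|\langle x,\Psi(u+a)\rangle|-\omega(a)\le3\delta r/8\qquad\text{for }|a|\le m.$$
By (A3), this sheet does not meet $\Omega$ within the requested ball. Its contributions to $\nu$ on other sheets are at most $\delta r/2$ within distance $3\sqrt m$ of the query. Terms with $|a|>m$ are negative there.

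If the retained terms of $\nu$ reach $3\delta r/4$ at the query, they determine $\nu$ on this larger ball, and hence $\tilde\nu$ on the requested ball. If they do not, the penalty vanishes on the requested ball, with or without the omitted terms. The answer is therefore exact in both situations.

It remains to bound the probability of stopping. By Lemma A5 it suffices to do so in case 0. By (A6), every selected sheet, except possibly the one near 0, satisfies
$$\sup_{|a|\le m}\{|\langle x,\Psi_0(u+a)\rangle|-\omega(a)/4\}\ge\delta r/8.\tag{A7}$$
For fixed $(\theta,x)$, these suprema are independent across sheets, because they use disjoint regions of noise. Each exceeds $\delta r/10$ with probability at most $e^{-10m}$. Hence $n$ of them do so with probability at most $e^{-9mn}$.

A 1-net of the pairs $(\theta,x)$ with $|x|\le3\sqrt n$ has at most $e^{Cn\log m}$ points. Under (A1), a positive supremum is attained in $|a|\le m/2$, and it decreases by at most 3 on moving to the net. Thus, with probability $1-o(1)$, no such pair has $n$ sheets satisfying (A7).

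Summing the error probabilities over $2^{m/5}$ queries and applying Lemma A5 completes the proof. ∎

### Proof of Proposition A2

Let $G(\theta,x)$ come from Proposition A1, now with $x\in\mathbb R^{n+1}$. Its range and smoothness imply $|\nabla G|\le C\sqrt m$. Take $\Gamma,T,E,\rho$ from Lemma A3 and set $N=\rho^2$. We choose a large constant $A_1$, and then a much larger constant $A$ in Lemma A6. Recall that $R=A\rho$ and $t=R/1000$.

**Step 1: construction.** For each row $i$ of $T$, introduce variables $(B_i,w_i)$ as in Lemma A6. Let $z_i$ be a leading unit eigenvector of $B_i$.

For each column $b$, let $\zeta_b$ be the tensor product of the vectors $z_i$ with $T_{ib}=1$ and the conjugates $\bar z_i$ with $T_{ib}=-1$. It has order at most three. Introduce a complex tensor variable $W_b$ of the same shape, and write
$$s_b=\zeta_b^*W_b=|s_b|e^{\mathrm i\alpha_b},\qquad\Theta=\Gamma\alpha/(2\pi)\bmod\Lambda.$$
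Changing the phases of the $z_i$ changes $\alpha$ by a combination of rows of $T$, which lies in $\ker\Gamma$. Hence $|s_b|$ and $\Theta$ do not depend on these phases.

Let $\|W\|$ be the largest modulus of the inner product of $W$ with a unit product tensor. It is 1-Lipschitz, and its standard Gaussian mean is at most $C\rho$. Choose the following cutoffs.

| Cutoff | Equals 1 when | Equals 0 when |
|---|---|---|
| $\chi_i$ | $\varrho(B_i)\le4t$ | $\varrho(B_i)\ge6t$ |
| $\chi'_b$ | $\lVert W_b\rVert\le A_1\rho$ | $\lVert W_b\rVert\ge2A_1\rho$ |
| $\chi''_b$ | $\bigl\lvert\lvert s_b\rvert-\rho\bigr\rvert\le\rho/5$ | $\bigl\lvert\lvert s_b\rvert-\rho\bigr\rvert\ge\rho/4$ |

Let $\chi_*$ be the product of all of them. Put $f(s)=|s|^2$ for $|s|\le\rho/2$, and $f(s)=\rho|s|-\rho^2/4$ otherwise. Define
$$F_b=f(s_b)\,\chi'_b\prod_{i:T_{ib}\ne0}\chi_i,$$
$$V=\sum_iV_2(B_i,w_i)+\sum_b\big(\tfrac12|W_b|^2-F_b\big)+\tfrac12|x|^2-\chi_*G(\Theta,x).$$

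After translating the $B_i$, this is a standard normal potential minus a function with values in $[0,Cm^{13}]$, up to an additive constant. The real dimension is at most $CEN^3\le Cm^{33}$. Adding normal coordinates and subtracting a fixed constant gives a log-likelihood in $[-d_0,0]$.

**Step 2: smoothness.** Where $\varrho(B_i)<10t$, we can choose $z_i$ locally with $j$th derivative $O(R^{-j})$. On the support of $F_b$, the first two derivatives of $s_b$ are therefore $O(1)$ and $O(1/\rho)$. The function $f$ is $\rho$-Lipschitz and 2-smooth, so $F_b$ is $C$-smooth. Each $B_i$ occurs in at most three of these terms, so their sum is $C$-smooth. We also have
$$|\nabla_{W_b}F_b|\le C\rho,\qquad|\nabla_{B_i}F_b|\le CA_1\rho/A,\tag{A8}$$
with $C$ independent of $A_1$ and $A$.

Near the support of $\chi_*$, the first two derivatives of the vector $\alpha$ have norms $O(1/\rho)$ and $O(1/\rho^2)$, again by the sparsity of $T$. Those of $\Theta$ are thus $O(1)$ and $O(1/\rho)$. Those of $\chi_*$ are $O(E/\rho)$ and $O(E^2/\rho^2)$, where $E/\rho\le Cm^{-2}$. It follows that $\chi_*G(\Theta,x)$ is $C$-smooth, with gradient at most $C\sqrt m$.

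**Step 3: regions outside the bulk.** Write $\varrho_i=\varrho(B_i)$. We bound $D_V$ below by a constant on four types of set.

1. On $\{\varrho_i>6t\}$, the variables $(B_i,w_i)$ occur only in $V_2(B_i,w_i)$. Apply Lemma A6(ii).
2. On $\{t<\varrho_i<10t\}$, Lemmas A6 and A1(ii) give $D_{V_2}\ge cR^2$, by slicing in $Y$. Here $c$ is independent of $A$. For large $A$, Lemma A1(iii) and (A8) absorb the other terms of $V$.
3. The set $\{\|W_b\|>A_1\rho/2\}$ has Gaussian probability at most $\exp(-cA_1^2\rho^2)$. For large $A_1$, apply Lemma A1(ii) and (iii) in $W_b$, using (A8).
4. Consider the set where $\varrho_i<4t$ for all $i$, $\|W_b\|<A_1\rho$ and $\big||s_b|-\rho\big|>\rho/20$. Apply Lemma A1(iv) in the two real coordinates of $s_b$. For $|s_b|<\rho/2$, the potential is $-|s_b|^2/2$ plus a constant. Elsewhere its gradient is at least $\rho/20-C\sqrt m$ and its Laplacian is at most $C$.

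Define the bulk by
$$U_0=\big\{\varrho_i<4t,\ \|W_b\|<A_1\rho,\ \big||s_b|-\rho\big|<\rho/5\ \text{ for all }i,b\big\}.$$
Every point is the centre of a ball of radius $c\rho$ contained in $U_0$ or in one of the sets above. To see this, test in turn whether some $\varrho_i\ge8t$, some $\varrho_i\ge2t$, some $\|W_b\|\ge3A_1\rho/4$, or some $\big||s_b|-\rho\big|\ge\rho/10$.

There are $O(E)$ sets, and $E/\rho^2\to0$. By Lemma A1(v), it remains to prove $D'_V(U_0)\ge c$.

**Step 4: the bulk.** On $U_0$, the density $e^{-V}$ is proportional to that of the following law $\pi^*$. Take independently

- $(U_i,Y_i)$ as in Lemma A6(i), and $w_i\sim\pi_{v_R}$;
- standard normal tensors $\xi_b$, and radii $r_b>0$ with density proportional to $re^{-(r-\rho)^2/2}$;
- $(\alpha,x)$ with density proportional to $\exp\{G(\Theta(\alpha),x)-|x|^2/2\}$ on $(\mathbb R/2\pi\mathbb Z)^E\times\mathbb R^{n+1}$.

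Then set
$$B_i=U_iY_iU_i^*,\qquad z_i=U_ie_1,\qquad W_b=r_be^{\mathrm i\alpha_b}\zeta_b+(I-\zeta_b\zeta_b^*)\xi_b.\tag{A9}$$
We show that $\pi^*$ has gap at least $c$, by splitting the variance of a smooth bounded Lipschitz function $h$ into three terms.

First, $\Xi=(Y_i,w_i,r_b,\xi_b)_{i,b}$ is $\frac12$-strongly log-concave, and the state is a 1-Lipschitz function of $\Xi$. Hence $\mathbb E\,\mathbb V(h\mid U,\alpha,x)\le2\mathbb E|\nabla h|^2$.

Second, let $J=\max_{i,b}(\|Y_i\|+r_b+\|\xi_b\|)$. Each of the three norms has mean $O(\rho)$ and variance at most 1, and $E\le\rho^2$, so $\mathbb EJ^2\le C\rho^2$. By sparsity, the derivative of (A9) with respect to $(U,\alpha)$ has norm at most $CJ$. For $h_1=\mathbb E(h\mid U,\alpha,x)$, Cauchy–Schwarz gives
$$|\nabla_Uh_1|^2+|\nabla_\alpha h_1|^2\le C\rho^2\,\mathbb E(|\nabla h|^2\mid U,\alpha,x).\tag{A10}$$
The law of $U$ has gap at least $cN=c\rho^2$. Hence $\mathbb E\,\mathbb V(h_1\mid\alpha,x)\le C\mathbb E|\nabla h|^2$.

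Third, let $h_2=\mathbb E(h\mid\alpha,x)$. Multiply $U_i$ on the right by ${\rm diag}(e^{\mathrm i\phi},e^{-\mathrm i\phi},1,\dots,1)$, and conjugate $Y_i$ by the inverse of this matrix. This preserves the law of $(U_i,Y_i)$, fixes $B_i$, and multiplies $z_i$ by $e^{\mathrm i\phi}$. Its effect on (A9) is to add $\phi$ times row $i$ of $T$ to $\alpha$. Thus $h_2$ is invariant under translations of $\alpha$ by $\ker\Gamma+2\pi\mathbb Z^E$.

Because $\Gamma\mathbb Z^E=\Lambda$, this group is the whole kernel of $\Theta$. So $h_2=g(\Theta(\alpha),x)$ for a function $g$ on $\mathbb T\times\mathbb R^{n+1}$. Lemma A3(ii) gives $|\nabla_\alpha h_2|\ge c\rho|\nabla_\theta g|$. With (A10), this yields $\mathbb E|\nabla g|^2\le C\mathbb E|\nabla h|^2$. The pair $(\Theta(\alpha),x)$ has the posterior law of Proposition A1, so $\mathbb V(h_2)\le C\mathbb E|\nabla h|^2$.

Adding the three terms proves $D'_V(U_0)\ge c$, and hence ${\rm gap}(V)\ge c$.

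**Step 5: the reduction.** Under $\pi^*$, a point is at distance at least 1 from $U_0^c$, except with probability $CEe^{-cN}$. By Lemma A1(vi), $\pi_V$ is within $e^{-m}$ of $\pi^*$. Its marginal likelihood is $1+o(1)$ times that of $G$, times a factor depending only on $m$.

A draw from $\pi^*$ needs one posterior draw $(\theta,x)$, because we can take $\alpha$ uniformly from $\Theta^{-1}(\theta)$ and apply (A9). The restriction of $V$ to a unit ball is determined by $G$ on a ball of radius $C$. Each query therefore costs one query in Proposition A1, and the pair is hard. ∎

### Proof of Proposition A3

Again condition on (A1). Put $r=A_0\sqrt n$ and $\Phi=r\Psi_0$, and let $t(x)$ be the distance from $x\in\mathbb R^n$ to $\Phi(\mathbb T_H)$. Choose small constants $c_2$, $b$ and $\delta_0\le b^2/2$, in that order, and then a large constant $A_0$. By Lemma A4(i), we can ensure that
$${\rm dist}(u,v)\ge c_2\sqrt m\quad\Longrightarrow\quad|\Phi(u)-\Phi(v)|\ge8br.\tag{A11}$$
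Let $\chi(s)=(1-(s-2)_+^3)_+^3$, which is $C^2$, nonincreasing and log-concave. Define
$$F(x)=-\log\int_{\mathbb T_H}\chi\Big(\frac{|x-\Phi(u)|}{br}\Big)e^{-|x-\Phi(u)|^2/2}\,du.$$
Then $\pi_F$ is the law of $\Phi(u)+\xi$, with $u$ uniform and $\xi$ independent and 1-strongly log-concave. Its gap is at least $cm/r^2\ge c/\log m$. Its normalizing constant is ${\rm vol}(\mathbb T_H)$ times a factor depending only on $m$.

**Step 1: local estimates.** Let $\Omega=\{t<br\}$, and for $x\in\Omega$ let $\Phi(u_*)$ be a nearest point. By (A11), the integrand is supported in the ball of radius $c_2\sqrt m$ about $u_*$. By (A1), the Hessian of $u\mapsto|x-\Phi(u)|^2/2$ lies between $cr^2/m$ and $Cr^2/m$ on this ball. Comparison of volumes gives $|F-t^2/2|\le n$.

Replacing $\chi$ by 1 on this ball changes the integral and its first two $x$-derivatives by at most $e^{-b^2r^2}e^{-F}$. After this replacement, the gradient and Hessian of the negative logarithm are $x-\mathbb E\Phi(u)$ and $I-{\rm Cov}\,\Phi(u)$. The law of $u$ here is $cr^2/m$-strongly log-concave, with mode $u_*$.

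It follows that $F$ is $C$-smooth on $\Omega$ and that $\big||\nabla F|-t\big|\le C\sqrt m$, with $C$ independent of $A_0$.

**Step 2: the gap.** For a large constant $C_2$, put
$$V_0=\tfrac12|x-\Phi(0)|^2,\qquad V_0-\sigma=F+C_2r^{-2}(F-b^2r^2/8)_+^2-r^2/100.$$
The bounds on $\sigma$ in Lemma A2 hold, and $\sigma\le-r^2$ on $\partial\Omega$. Under $\pi_{V_0}$ we have $t\le2\sqrt n$ with probability at least $1/2$. On that event $\sigma\ge r^2/100-3n\ge3\eta r^2$, which gives (a).

For (b), use Lemma A1(v) with $\{t<br/3\}$ and $\{t>br/6\}$. On the first set the potential is $F$ plus a constant. On the second, within $\Omega$, its gradient is at least $br/7$ and its Laplacian is at most $Cn$. Lemma A1(iv) applies there when $A_0$ is large.

Lemma A2 gives a $C$-smooth log-likelihood $P\in[0,Cn]$ and a posterior gap of at least $c/\log m$. Apply Lemma A1(vi) on $\{t<br/3\}\times\mathbb R$. The posterior is within $e^{-m}$ of $\pi_F\otimes\pi_{v_r}$, and the marginal likelihoods are separated as required. Translate $\Phi(0)$ to the origin, add normal coordinates to reach dimension $d_0=\lceil Cn\rceil$, and take $\ell=P-d_0$.

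**Step 3: answering queries.** The first ball of the exploration determines $\Phi(0)$. A posterior draw needs one uniform centre. For a likelihood query at $x$, in the coordinates before translation, the answer is $P=0$ if $|x|>2r$. Otherwise choose a centre $\hat u$ maximizing $\langle x,\Psi^{\rm seen}(\cdot)\rangle$, and compute $P$ from the field within distance $m$ of $\hat u$.

For large $C_0$, Dudley's bound and Gaussian concentration give $\sup_u|\langle x,\Psi^{\rm unseen}(u)\rangle|\le\delta_0r$, except with conditional probability $e^{-m}$. If $t(x)>2br$, the true and computed answers are both zero. If $t(x)\le2br$, Lemma A5 and (A1) give
$$|x-\Phi(\hat u)|^2\le t(x)^2+6\delta_0r^2\le9b^2r^2.$$
By (A11), every $u$ with $|x-\Phi(u)|\le4br$ is then within $c_2\sqrt m$ of $\hat u$. The answer is therefore exact on the unit ball about $x$. Lemma A5 completes the proof. ∎
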